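\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\def\ra{\rightarrow}
\def\lra{\longrightarrow}
\def\fa{\forall}
\def\ex{\exists}
\def\calB{{\cal B}}
\def\calL{{\cal L}}
\def\calM{{\cal M}}
\def\calN{{\cal N}}
\def\calR{{\cal R}}
\def\calS{{\cal S}}
\def\calV{{\cal V}}
\def\Sig{\mathit{Sig}}
\def\SN{\mathit{SN}}
\def\dom{\mathit{dom}}
\def\pin{\mathit{in}}
\def\pout{\mathit{out}}

\begin{document}
\title{Yablo sequences and proof normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A {\em Yablo sequence} in a signed graph is an infinite sequence of
vertices, each of which reaches all the later ones, both positively and
negatively, within a number of steps that depends only on the starting
point. We prove that if some proof does not strongly normalize modulo a
confluent rewrite system, then the subformula graph of this system
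contains a Yablo sequence. If the system extends a super-consistent one
by rules for new predicates, the sequence can be found outside the
super-consistent part. For quantifier free rules, the existence of a
Yablo sequence is equivalent to the failure of strong normalization. We
also prove that if a recursive definition with a definable dependency
graph is not conservative over a first-order theory, then this graph
contains a Yablo sequence in some model of the theory.
\end{abstract}

\section{Introduction}

In deduction modulo, whether proofs normalize depends on the rewrite
rules of the theory. The simplest rule for which they do not is
$P \lra (P \Rightarrow \bot)$, which expresses the Liar paradox. Yablo's
paradox \cite{Yablo}, where each sentence of an infinite list denies all
the later ones, shows that no circle is needed. Tennant \cite{Tennant}
has proposed to take the failure of normalization as the mark of a
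paradox, and has observed it in both cases. This raises the question of
which other patterns of reference can prevent proofs from normalizing.

For finite systems of recursive propositional definitions, Mendler
\cite{Mendler} has shown that there are none: normalization fails
exactly when some formula occurs negatively in itself. With terms and
quantifiers, several unrelated sufficient conditions are known. Dowek and
Werner \cite{DowekWerner} treat terminating quantifier free systems and
two classes of positive systems. In logics of definitions, Tiu
\cite{Tiu} and Guermond \cite{Guermond} treat definitions stratified by
ordinals. Dowek \cite{Dowek} has proved that proofs normalize in every
{\em super-consistent} theory, that is, every theory with a model in each
full, ordered and complete truth values algebra. This covers the systems
of \cite{DowekWerner}, arithmetic and simple type theory, and he asks
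what separates this condition from normalization. Cousineau
\cite{Cousineau} gives a necessary and sufficient condition for minimal
deduction modulo, but it is expressed with sets of proof-terms and does
not describe the rules that fail.

The same question has been asked about two-valued solutions of infinite
systems of sentences. Beringer and Schindler \cite{BS} conjectured that
the Liar and Yablo's paradox are the only obstructions, and Walicki
\cite{Walicki} made a similar conjecture for kernels of graphs. There
are positive results for graphs with countably many ends \cite{DW}, but
the conjecture of Beringer and Schindler has recently been refuted
\cite{Note}.

In this paper, we prove that these two patterns are the only
obstructions when one considers finite proofs. Both are instances of a
single notion, that of a {\em Yablo sequence}. Our main theorem is that
if proofs do not strongly normalize modulo a confluent rewrite system,
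then its subformula graph contains a Yablo sequence. The system may be
infinite and non terminating, and may have quantifiers and rules on
terms. Moreover, if it extends a super-consistent system by rules for new
predicates, the sequence can be found among the new formulae. Thus the
theorem contains the normalization theorem of \cite{Dowek}, and it also
applies to theories that are not super-consistent. The converse holds for
quantifier free rules. It does not hold in general, because of
impredicative theories such as simple type theory.

Our second result is that the same obstruction governs conservativity in
classical predicate logic. A recursive definition with a definable
dependency graph is conservative over a theory, unless this graph
contains a Yablo sequence in some model of the theory. A particular case
is the conservativity of compositional truth over arithmetic, due to
Kotlarski, Krajewski and Lachlan \cite{KKL}, see also
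\cite{EnayatVisser,Leigh}. The closest earlier result is that of Schmerl
\cite{Schmerl}, on acyclic graphs whose bounded neighborhoods have finite
height.

The two proofs rest on the same idea. We say what it means for a set of
vertices to support a paradox. We then show that such a set contains a
vertex $a$ such that the elements reached from $a$ with both signs,
within some fixed number of steps, still support one. Repeating this step
produces the sequence.

Section 2 defines Yablo sequences. Section 3 carries out the argument for
a general class of type systems. Section 4 deduces the normalization
theorem, and Section 5 gives its consequences and its limits. Section 6
is about conservativity.

\section{Yablo sequences}

\subsection{Definition}

\begin{definition}[Signed graph]
A {\em signed graph} is a directed graph whose edges are positive or
negative. Two vertices may be joined by an edge of each sign. The sign of
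a walk is the product of the signs of its edges, and the empty walk is
positive. A set of vertices is {\em closed} if it contains the successors
of its elements.

We write $a \succ_r b$ if there are both a positive and a negative walk
of length at most $r$ from $a$ to $b$, and $a \succ b$ if $a \succ_r b$
for some $r$. We let $D(a,r) = \{b~|~a \succ_r b\}$.
\end{definition}

\begin{definition}[Yablo sequence]
An infinite sequence of vertices $a_0, a_1, \dots$ is a {\em Yablo
sequence} if there are natural numbers $r_0, r_1, \dots$, called its {\em
radii}, such that
$$a_n \succ_{r_n} a_m \quad \mbox{for all } n < m.$$
\end{definition}

\begin{example}
A {\em liar} is a vertex $a$ with a negative walk from $a$ to $a$. A
constant sequence is a Yablo sequence if and only if its value is a liar.
\end{example}

\begin{example}
Yablo's graph has the natural numbers as vertices and a negative edge
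from $n$ to $m$ when $n < m$. It has no liar, and $0, 2, 4, \dots$ is a
Yablo sequence with constant radius $2$.
\end{example}

\subsection{Rays}

We compare this notion with the obstruction conjectured in
\cite{Walicki}. A {\em ray} is an infinite walk without repeated
vertices. A vertex $w$ {\em dominates} a ray if there are infinitely many
paths from $w$ to the ray, pairwise disjoint except for $w$.

\begin{proposition}\label{rays}
A signed graph with a Yablo sequence has a liar, or a ray that contains
infinitely many vertices dominating it.
\end{proposition}

\begin{proof}
Assume there is no liar. Then $a_m$ does not reach $a_n$ when $n < m$. In
particular, the $a_n$ are distinct. For each $n$, choose shortest paths
from $a_n$ to the later terms, so that they form a tree. This tree is
infinite and has finite height, so it has a vertex $w_n$ with infinitely
many children. Hence there is an infinite family $F_n$ of paths from
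$w_n$ to terms of the sequence, pairwise disjoint except for $w_n$.

Consider a finite path $\rho$ ending in $w_n$. All its vertices reach
some term $a_k$. Take a path of $F_n$ that meets $\rho$ only in $w_n$ and
ends in $a_m$ with $m > k$, and continue from $a_m$ to $w_m$. No vertex
of $\rho$ is reachable from $a_m$. Thus, after removing loops, we have
extended $\rho$ to a path ending in $w_m$. Iterating, we get a ray $R$
through infinitely many $w_n$.

Let $w_n$ be one of them and $S$ be a finite set not containing $w_n$. A
vertex that reaches $R$ reaches some $a_k$, hence is reachable from only
finitely many $a_m$. So some path of $F_n$ avoids $S$ and ends in a term
$a_m$ from which every walk to $R$ avoids $S \cup \{w_n\}$. As $a_m$
reaches $R$, there is a non empty path from $w_n$ to $R$ avoiding $S$.
Choosing such paths one after the other shows that $w_n$ dominates $R$.
\qed
\end{proof}

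\subsection{Systems of equations}

Consider a signed graph and a complete lattice. A {\em valuation} maps
vertices to elements of the lattice. A {\em system of equations} gives,
for each vertex $b$, a function $F_b$ from valuations to the lattice,
such that $F_b(v) \sqsubseteq F_b(v')$ whenever $v \sqsubseteq v'$ on the
positive successors of $b$ and $v' \sqsubseteq v$ on its negative
successors. In particular, $F_b(v)$ depends only on the values of $v$ on
the successors of $b$. The valuation $v$ {\em solves} $b$ if
$v(b) = F_b(v)$.

The next argument is known from logic programming \cite{Kunen,Sato}.

\begin{proposition}\label{signing}
Let $W$ be a set of vertices reachable from $a$, such that $a \succ b$
holds for no $b$ in $W$. Then every valuation can be modified on $W$ so
as to solve all the vertices of $W$.
\end{proposition}

\begin{proof}
All the walks from $a$ to a vertex of $W$ have the same sign, which we
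call the sign of this vertex. Order the valuations of $W$ pointwise,
reversing the order at negative vertices. Inside $W$, positive edges
preserve the sign and negative edges change it. Hence, the values outside
$W$ being fixed, the function $(F_b)_{b \in W}$ is monotone. It has a
fixed point by the Knaster--Tarski theorem. \qed
\end{proof}

\section{Type systems}

\subsection{Definition}

\begin{definition}[Type system]
A {\em type system} $\calV$ is a set $V$ of {\em types} with, for each
type $a$, a set $\Sig(a) \subseteq V \times V$ of {\em signatures}. Its
graph has, for each $(b,c)$ in $\Sig(a)$, a negative edge from $a$ to $b$
and a positive edge from $a$ to $c$.

If $U \subseteq V$, the system $\calV|U$ has the same types as $\calV$.
The types of $U$ keep their signatures and the others have none.
\end{definition}

A type with signatures behaves as the intersection of the types
$b \ra c$, for $(b,c)$ in $\Sig(a)$. A type without signatures is atomic.

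We assign types to pure $\lambda$-terms. A context $\Gamma$ is a finite
function from variables to types. The variables outside its domain play
the role of inert constants. In a judgement $\Gamma \vdash M : \tau$,
$\tau$ is a type or the extra symbol $*$, which only expresses that $M$
is well-formed.

\begin{definition}[Typing]
The rules are the following, where bound variables are chosen outside
$\dom(\Gamma)$.
\begin{itemize}
\item {\em (var)} $\Gamma \vdash x : \Gamma(x)$.
\item {\em (abs)} If $\Sig(a) \neq \varnothing$ and
$\Gamma, x : b \vdash M : c$ for all $(b,c)$ in $\Sig(a)$, then
$\Gamma \vdash \lambda x\,M : a$.
\item {\em (app)} If $\Gamma \vdash M : a$, $\Gamma \vdash N : b$ and
$(b,c) \in \Sig(a)$, then $\Gamma \vdash M\,N : c$.
\item {\em (const)} If $x \notin \dom(\Gamma)$, $k \geq 0$ and
$\Gamma \vdash N_i : *$ for all $i$, then
$\Gamma \vdash x\,N_1 \dots N_k : \tau$.
\item {\em (abs$*$)} If $\Gamma \vdash M : *$, then
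$\Gamma \vdash \lambda x\,M : *$.
\item {\em (sub)} If $\Gamma \vdash M : a$, then $\Gamma \vdash M : *$.
\end{itemize}
\end{definition}

Notice that if $U \subseteq U'$, a derivation in $\calV|U$ is also a
derivation in $\calV|U'$.

\begin{proposition}\label{basic}
Assume $\Gamma \vdash M : \tau$.
\begin{enumerate}
\item The judgement still holds if we remove a variable from $\Gamma$, or
add one that is not free in $M$.
\item For every subterm $N$ of $M$, we have $\vdash N : *$.
\item If $\Gamma = \Delta, x : b$ and $\Delta \vdash N : b$, then
$\Delta \vdash (N/x)M : \tau$.
\item If $M$ $\beta$-reduces to $M'$, then $\Gamma \vdash M' : \tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each point is an induction on the derivation. In 1., the uses of (var) on
the removed variable become uses of (const). Point 2. uses 1. and (sub).
In 3., the head variable of a use of (const) cannot be $x$. In 4., a
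redex can receive a type only by (app), with a first premise obtained by
(abs), and we apply 3. \qed
\end{proof}

\subsection{Divergence}

\begin{definition}[Divergent]
A type system is {\em divergent} if some term $M$ such that
$\vdash M : *$ has no $\beta$-normal form.
\end{definition}

We first show that divergence depends only on a bounded neighborhood of
one type. Moreover, the fact that two walks of this neighborhood have the
same end matters only when their signs are opposite. We write $w^-b$ and
$w^+c$ for the walk $w$ extended by a negative edge to $b$ and by a
positive edge to $c$.

\begin{definition}[Labeling]
Let $\calV$ and $\calV'$ be type systems, $a$ be a type of $\calV$ and
$h$ be a natural number. An {\em $(a,h)$-labeling} in $\calV'$ maps each
non empty walk $w$ of $\calV$ starting from $a$, of length at most $h$,
to a type $\ell(w)$ of $\calV'$, in such a way that
\begin{enumerate}
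\item if $w$ has length less than $h$ and ends in $d$, then
$$\Sig'(\ell(w)) = \{(\ell(w^-b),\ell(w^+c))~|~(b,c) \in \Sig(d)\},$$
\item if $w$ and $w'$ have the same end and opposite signs, then
$\ell(w) = \ell(w')$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{labeling}
If $\calV$ is divergent, there are a type $a$ with
$\Sig(a) \neq \varnothing$ and a number $h$ such that every system in
which there is an $(a,h)$-labeling is divergent.
\end{proposition}

\begin{proof}
Take a smallest well-formed term with no normal form. Its proper subterms
are well-formed, so they have normal forms, and it is an application.
Normalizing its two immediate subterms, we get a well-formed term with no
normal form. This term must be a redex $(\lambda x\,P)\,N$, with $P$ and
$N$ normal. Hence there are $a$ and $(b,c) \in \Sig(a)$ such that
$x : b \vdash P : c$ and $\vdash N : b$, and $(N/x)P$ has no normal form.
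Let $h = 1 + \max(|P|,|N|)$, where $|M|$ is the number of nodes of $M$,
and let $\ell$ be an $(a,h)$-labeling in $\calV'$.

\smallskip\noindent
{\em Claim.} Let $M$ be normal, $\Gamma \vdash M : \tau$, and
$\varepsilon$ be a sign. For each $y$ in $\dom(\Gamma)$, let $w_y$ be a
walk of sign $-\varepsilon$ from $a$ to $\Gamma(y)$. If $\tau$ is a type,
let $w$ be a walk of sign $\varepsilon$ from $a$ to $\tau$. Assume that
these walks are non empty and have length at most $h - |M|$. Then
$\Gamma' \vdash M : \tau'$ in $\calV'$, where $\Gamma'(y) = \ell(w_y)$,
and $\tau'$ is $\ell(w)$ if $\tau$ is a type and $*$ otherwise.

\smallskip
We prove this claim by induction on $M$.
\begin{itemize}
\item Assume $M = \lambda y\,Q$ and $\tau$ is a type. The last rule is
(abs). For each $(d,e)$ in $\Sig(\tau)$, we apply the induction
hypothesis to $\Gamma, y : d \vdash Q : e$, with the walks $w^-d$ and
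$w^+e$. We conclude with condition 1. and (abs).

\item Assume $M = \lambda y\,Q$ and $\tau = *$. The derivation ends with
(abs$*$), or with (abs) and (sub). In both cases $\Gamma \vdash Q : *$,
by Proposition \ref{basic}. We conclude with the induction hypothesis and
(abs$*$).

\item Assume $M = y\,N_1 \dots N_k$ with $y \notin \dom(\Gamma)$. Then
$\Gamma \vdash N_i : *$ for all $i$. We conclude with the induction
hypothesis and (const).

\item Assume $M = y\,N_1 \dots N_k$ with $y \in \dom(\Gamma)$. There are
types $d_0 = \Gamma(y)$ and $(b_i,d_i) \in \Sig(d_{i-1})$ such that
$\Gamma \vdash N_i : b_i$, and $\tau$ is $d_k$ or $*$. Let $v_0 = w_y$,
$v_i = v_{i-1}^+d_i$ and $u_i = v_{i-1}^-b_i$. The walk $u_i$ has sign
$\varepsilon$ and length at most $h - |M| + k \leq h - |N_i|$. By
induction hypothesis, $\Gamma' \vdash N_i : \ell(u_i)$. By condition 1.
and (app), $\Gamma' \vdash M : \ell(v_k)$. If $\tau = *$, we use (sub).
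Otherwise $v_k$ and $w$ have the same end and opposite signs, so
$\ell(v_k) = \ell(w)$.
\end{itemize}

Applying the claim to $P$ with $\varepsilon = +$ and to $N$ with
$\varepsilon = -$, we get $x : \ell(a^-b) \vdash P : \ell(a^+c)$ and
$\vdash N : \ell(a^-b)$. Hence $(N/x)P$ is well-formed in $\calV'$. \qed
\end{proof}

\begin{proposition}\label{step}
If $\calV|U$ is divergent, there are $a$ in $U$ and $r$ such that
$\calV|(U \cap D(a,r))$ is divergent, where $D(a,r)$ is taken in the
graph of $\calV$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{labeling} to $\calV|U$, to get $a$ and $h$. As $a$
has a signature in this system, $a \in U$. Let $U' = U \cap D(a,2h)$.

Consider the non empty walks of $\calV|U$ from $a$, of length at most
$h$. Call such a walk {\em pure} if none of its vertices is in $D(a,h)$.
Let $\ell(w)$ be the walk $w$ itself if it is pure, and its end
otherwise. We define a system $\calV'$ by adding the pure walks, as new
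types, to $\calV|U'$. The signatures of a pure walk of length less than
$h$ are defined by condition 1., and a pure walk of length $h$ has none.

The function $\ell$ is an $(a,h)$-labeling in $\calV'$. Indeed, if $w$ is
not pure, its end is in $D(a,2h)$, so it has the same signatures in
$\calV|U$ and in $\calV|U'$. As the extensions of $w$ are not pure
either, condition 1. holds for $w$. If two walks have the same end and
opposite signs, this end is in $D(a,h)$, so it is the label of both. Thus
$\calV'$ is divergent.

It remains to remove the new types. For $1 \leq j \leq h+1$, let
$\calV'_j$ be the part of $\calV'$ formed with $V$ and the pure walks of
length at least $j$. For $j \leq h$, every successor of a type of
$\calV'_j$ is in $\calV'_{j+1}$. Hence, for all $a'$ and $h'$, mapping a
non empty walk of $\calV'_j$ to its end is an $(a',h')$-labeling in
$\calV'_{j+1}$. By Proposition \ref{labeling}, if $\calV'_j$ is divergent
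then so is $\calV'_{j+1}$. As $\calV'_1 = \calV'$ and
$\calV'_{h+1} = \calV|U'$, the latter is divergent. \qed
\end{proof}

\begin{theorem}\label{types}
Let $\calV$ be a divergent type system and $X$ be a closed set of types
such that $\calV|X$ is not divergent. Then the graph of $\calV$ has a
Yablo sequence with no term in $X$.
\end{theorem}

\begin{proof}
Let $U_0 = V$. By Proposition \ref{step}, we choose successively $a_n$ in
$U_n$ and $r_n$ such that $\calV|U_{n+1}$ is divergent, where
$U_{n+1} = U_n \cap D(a_n,r_n)$. If $n < m$, then
$a_m \in U_{n+1} \subseteq D(a_n,r_n)$. If $a_n$ were in $X$, we would
have $U_{n+1} \subseteq X$, and $\calV|X$ would be divergent. \qed
\end{proof}

\section{Deduction modulo}

\subsection{The graph of a rewrite system}

We consider a many-sorted first-order language and a confluent rewrite
system $\calR$, whose rules replace a term by a term or an atomic formula
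by a formula. We write $\equiv$ for the congruence it generates and
$\neg A$ for $A \Rightarrow \bot$. Proofs are those of intuitionistic
natural deduction modulo $\equiv$, in an arbitrary context. Their
proof-terms are those of \cite{DowekWerner}, and $\rhd$ is the contextual
closure of the rules
$$\begin{array}{c@{\qquad}c}
(\lambda \alpha\,\pi)\,\rho \rhd (\rho/\alpha)\pi &
(\lambda x\,\pi)\,t \rhd (t/x)\pi\\
\mathit{fst}\langle \pi,\rho \rangle \rhd \pi &
\mathit{snd}\langle \pi,\rho \rangle \rhd \rho\\
\delta(i(\rho),\alpha\,\pi_1,\beta\,\pi_2) \rhd (\rho/\alpha)\pi_1 &
\delta(j(\rho),\alpha\,\pi_1,\beta\,\pi_2) \rhd (\rho/\beta)\pi_2\\
\multicolumn{2}{c}{\delta_\ex(\langle t,\rho \rangle, x\alpha\,\pi) \rhd
(\rho/\alpha)(t/x)\pi.}
\end{array}$$
The remaining proof-terms are $I$, for the introduction of $\top$, and
$\delta_\bot(\pi)$, for the elimination of $\bot$. We say that $\calR$
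{\em normalizes} if all proofs strongly normalize.

By confluence, two congruent non atomic formulae have the same main
symbol and congruent components. This justifies the next definition,
where a formula stands for its class.

\begin{definition}[Graph of a rewrite system]
The vertices of the {\em graph of $\calR$} are the classes of formulae
modulo $\equiv$. There are
\begin{itemize}
\item a negative edge from $A \Rightarrow B$ to $A$ and a positive one to
$B$,
\item positive edges from $A \wedge B$ and from $A \vee B$ to $A$ and to
$B$,
\item positive edges from $\fa x\,A$ and from $\ex x\,A$ to $(t/x)A$, for
each term $t$, possibly open, of the sort of $x$.
\end{itemize}
\end{definition}

A walk from $A$ follows the syntax tree of $A$ until it meets the class
of an atomic formula. Thus every infinite walk meets such a class.

\begin{definition}[Base]
A {\em base} is a set of predicate symbols such that, whenever the symbol
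on the left of a rule is in this set, so are all those on its right. A
formula is {\em basic} if its predicate symbols are in the base, and a
class is basic if it contains a basic formula. The base is {\em
super-consistent} if the system $\calR_0$, formed with the rules on terms
and the rules on basic formulae, is super-consistent.
\end{definition}

Basic formulae reduce only to basic formulae. So, by confluence, the set
of basic classes is closed, and two congruent basic formulae are
congruent modulo $\calR_0$. The empty base is super-consistent, as we can
interpret each sort by a singleton.

\subsection{Translating proofs}

\begin{definition}[The system $\calV_\calR$]
The types of $\calV_\calR$ are built with $\ra$ from a symbol $o$, a
symbol $k_A$ for each class $A$, and a symbol $f_A$ for each class $A$ of
a universal formula. We write $p_A$ for $k_A \ra o$. The signatures are
$$\begin{array}{rcl}
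\Sig(b \ra c) &=& \{(b,c)\}\\
\Sig(k_{A \Rightarrow B}) &=& \{(p_A \ra p_B,\ o)\}\\
\Sig(k_{A \wedge B}) &=& \{(p_A,\ p_B \ra o)\}\\
\Sig(k_{A \vee B}) &=& \{((p_A \ra o) \ra (p_B \ra o) \ra o,\ o)\}\\
\Sig(k_{\fa x A}) &=& \{(f_{\fa x A},\ o)\}\\
\Sig(f_{\fa x A}) &=& \{(k_{(t/x)A},\ o)~|~t \mbox{ a term}\}\\
\Sig(k_{\ex x A}) &=& \{(p_{(t/x)A},\ o)~|~t \mbox{ a term}\}
\end{array}$$
and the other types have none.
\end{definition}

To pass from an infinite reduction to a term with no normal form, we use
continuations and $\lambda I$-terms, in the manner of S{\o}rensen
\cite{Sorensen} and Xi \cite{Xi}. A {\em $\lambda I$-term} is a term in
which every abstraction binds at least one occurrence. By Church's
conservation theorem \cite[Chapter 9]{Barendregt}, a $\lambda I$-term
that has an infinite $\beta$-reduction has no normal form.

\begin{proposition}\label{cps}
If $\calR$ does not normalize, then $\calV_\calR$ is divergent.
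\end{proposition}

\begin{proof}
Let $K$ be a variable that is never bound and never declared. We
translate proof-terms as follows, the cases of $\mathit{snd}$ and $j$
being symmetric to those of $\mathit{fst}$ and $i$.
$$\begin{array}{rcl@{\qquad}rcl}
\alpha^* &=& \lambda k.\,\alpha\,k &
I^* &=& \lambda k.\,K\,k\\
(\lambda \alpha\,\pi)^* &=& \lambda k.\,k\,(\lambda \alpha k'.\,\pi^* k') &
(\pi\,\rho)^* &=& \lambda k.\,\pi^* (\lambda g.\,g\,\rho^* k)\\
\langle \pi,\rho \rangle^* &=& \lambda k.\,k\,\pi^* \rho^* &
\mathit{fst}(\pi)^* &=& \lambda k.\,\pi^* (\lambda \alpha \beta.\,\alpha\,k)\\
(\lambda x\,\pi)^* &=& \lambda k.\,k\,(\lambda k'.\,\pi^* k') &
(\pi\,t)^* &=& \lambda k.\,\pi^* (\lambda g.\,g\,k)\\
\langle t,\pi \rangle^* &=& \lambda k.\,k\,\pi^* &
\delta_\ex(\pi,x\alpha\,\rho)^* &=& \lambda k.\,\pi^* (\lambda \alpha.\,\rho^* k)\\
i(\pi)^* &=& \lambda k.\,k\,(\lambda g g'.\,g\,\pi^*) &
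\delta_\bot(\pi)^* &=& \lambda k.\,K\,\pi^*
\end{array}$$
$$\delta(\pi,\alpha\,\pi_1,\beta\,\pi_2)^* = \lambda k.\,\pi^*
(\lambda g.\,g\,(\lambda \alpha.\,\pi_1^* k)\,(\lambda \beta.\,\pi_2^* k))$$

\smallskip\noindent
{\em Typing.} If $\pi$ proves $A$ from the hypotheses $\alpha_i : A_i$,
then, for every substitution $\sigma$ of terms, $\pi^*$ has type
$p_{\sigma A}$ in the context $\alpha_i : p_{\sigma A_i}$. This is an
induction on the proof, using the table of signatures. Congruent formulae
give the same types. In the introduction of $\fa$ and the elimination of
$\ex$, the rule (abs) needs one premise for each term $t$. We obtain it
from the induction hypothesis, with $\sigma$ modified to map the
eigenvariable to $t$. The cases of $I$ and $\delta_\bot$ use (const).

\smallskip\noindent
{\em Reduction.} The term $\pi^*$ is a value, where {\em values} and {\em
commands} are defined by
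$$W ::= x~|~\lambda x_1 \dots x_n.\,C \qquad\qquad
C ::= W\,W_1 \dots W_n \qquad (n \geq 1).$$
A {\em block step} replaces a command
$(\lambda x_1 \dots x_n.\,C)\,W_1 \dots W_n$ by
$(W_1/x_1, \dots, W_n/x_n)C$. If $W$ has the form $\lambda k.\,C$, then
$\lambda k.\,W\,k$ reduces to $W$ in one block step. Hence
$(\rho^*/\alpha)\pi^*$ reduces to $((\rho/\alpha)\pi)^*$ by block steps.
The translation of each redex reduces, by at least one block step, to
$\lambda k.\,W\,k$, where $W$ is the translation of the selected
subproof, with $\rho^*$ substituted for the bound proof variable if there
is one. For instance, $((\lambda \alpha\,\pi)\,\rho)^*$ reduces
successively to
$$\lambda k.\,(\lambda g.\,g\,\rho^* k)(\lambda \alpha k'.\,\pi^* k'),
\quad
\lambda k.\,(\lambda \alpha k'.\,\pi^* k')\,\rho^* k,
\quad
\lambda k.\,((\rho^*/\alpha)\pi^*)\,k.$$
The translation ignores first-order terms and erases no subproof. Thus an
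infinite reduction of $\pi$ gives an infinite sequence of block steps
from $\pi^*$.

\smallskip\noindent
{\em Padding.} We define the relation ``pads'' inductively. A variable
pads itself. The relation is compatible with the formation of values and
commands. If $C'$ pads $C$, then so does $K\,C'\,N_1 \dots N_m$, for
arbitrary terms $N_i$. This relation is compatible with the substitution
of values. So, if $M'$ pads $M$ and $M$ reduces to $M_1$ by a block step,
then $M'$ reduces, in at least one $\beta$-step, to a term that pads
$M_1$.

Let $\pi$ be a proof with an infinite reduction. In $\pi^*$, replace each
value $\lambda x_1 \dots x_n.\,C$ by
$\lambda x_1 \dots x_n.\,K\,C\,x_1 \dots x_n$. The result pads $\pi^*$,
so it has an infinite reduction. It is a $\lambda I$-term, so it has no
normal form. By (const), it has the same type as $\pi^*$, so it is
well-formed by Proposition \ref{basic}. \qed
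\end{proof}

\subsection{Super-consistent bases}

We recall the notions of \cite{Dowek} that we need. A full, ordered and
complete truth values algebra is a complete lattice
$\langle \calB, \sqsubseteq \rangle$ with elements $\tilde{\top}$ and
$\tilde{\bot}$, binary operations $\tilde{\Rightarrow}$,
$\tilde{\wedge}$, $\tilde{\vee}$, and operations $\tilde{\fa}$,
$\tilde{\ex}$ from $\wp(\calB)$ to $\calB$. The element $\tilde{\top}$ is
the greatest one. The operations are monotone, except that
$\tilde{\Rightarrow}$ is antitone in its first argument. For the
quantifiers, we read monotonicity pointwise: if $a_i \sqsubseteq b_i$ for
all $i$, then $\tilde{\fa}\{a_i\}_i \sqsubseteq \tilde{\fa}\{b_i\}_i$,
and similarly for $\tilde{\ex}$. There is also a set of positive truth
values, which serves only to interpret axioms, and for which the whole of
$\calB$ is always an admissible choice.

A $\calB$-valued structure interprets sorts by non empty sets, function
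symbols by functions, and predicate symbols by functions with values in
$\calB$. The denotation $\llbracket A \rrbracket_\phi$ is computed with
the operations above. The structure is a model of a rewrite system if
congruent terms and congruent formulae have the same denotation. The
system is super-consistent if it has a model in each such algebra.

Call a type of $\calV_\calR$ {\em basic} if all the classes occurring in
it are basic. The set $X$ of basic types is closed.

\begin{proposition}\label{base}
If the base is super-consistent, then $\calV_\calR|X$ is not divergent.
\end{proposition}

\begin{proof}
Let $\SN$ be the set of strongly normalizing pure $\lambda$-terms. A
subset of $\SN$ is {\em saturated} if it contains the terms
$x\,N_1 \dots N_k$ of $\SN$, and contains
$(\lambda x\,M)\,N\,N_1 \dots N_k$ whenever $N \in \SN$ and it contains
$((N/x)M)\,N_1 \dots N_k$. Saturated sets are closed under intersections,
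the empty one being $\SN$, and under the operation
$a \ra b = \{M~|~M\,N \in b \mbox{ for all } N \in a\}$. Write
$\overline{a}$ for $a \ra \SN$.

Let $\calB$ be the set of saturated sets, ordered by reverse inclusion.
Let $\tilde{\top}$ be the smallest saturated set, $\tilde{\bot} = \SN$,
and
$$a~\tilde{\Rightarrow}~b = (\overline{a} \ra \overline{b}) \ra \SN
\qquad
a~\tilde{\wedge}~b = \overline{a} \ra \overline{b} \ra \SN$$
$$a~\tilde{\vee}~b = ((\overline{a} \ra \SN) \ra (\overline{b} \ra \SN)
\ra \SN) \ra \SN$$
$$\tilde{\fa}\,E = \Big(\bigcap_{a \in E} \overline{a}\Big) \ra \SN
\qquad
\tilde{\ex}\,E = \bigcap_{a \in E} (\overline{a} \ra \SN).$$
This is a full, ordered and complete truth values algebra, so $\calR_0$
has a $\calB$-valued model. For each assignment $\phi$, we interpret
basic types by
$$|o|_\phi = \SN \qquad |b \ra c|_\phi = |b|_\phi \ra |c|_\phi$$
$$|k_A|_\phi = \llbracket A \rrbracket_\phi \qquad
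|f_{\fa x A}|_\phi = \bigcap_e
\overline{\llbracket A \rrbracket_{\phi + \langle x,e \rangle}}$$
where we use basic representatives of the classes, whose choice does not
matter. The other types, and $*$, are interpreted by $\SN$.

Let $a$ be basic and $(b,c) \in \Sig(a)$. Then
$|a|_\phi \subseteq |b \ra c|_\phi$, with equality unless $a$ is
$f_{\fa x A}$ or $k_{\ex x A}$. In these two cases, if $(b,c)$ is the
signature obtained by taking for $t$ a fresh variable $y$, then
\begin{equation}\label{generic}
|a|_\phi = \bigcap_e |b \ra c|_{\phi + \langle y,e \rangle}.
\end{equation}

Assume $\Gamma \vdash M : \tau$ in $\calV_\calR|X$. We prove, by
induction on the derivation, that $\theta M \in |\tau|_\phi$ for every
$\phi$ and every substitution $\theta$ of domain $\dom(\Gamma)$ such that
$\theta z \in |\Gamma(z)|_\phi$ for all $z$. The case (app) follows from
the inclusion above. For (abs), the induction hypothesis and saturation
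give $\theta M \in |b \ra c|_\phi$ for each signature $(b,c)$. This is
enough, except in the two special cases. There, we choose $y$ fresh also
for the representatives of the classes occurring in $\Gamma$. Then
$\theta$ satisfies the hypothesis for every
$\phi + \langle y,e \rangle$, and we conclude with (\ref{generic}). The
other rules are immediate.

Thus every well-formed term is in $\SN$. \qed
\end{proof}

\subsection{Normalization}

\begin{theorem}[Normalization]\label{main}
If a confluent rewrite system does not normalize, then its graph contains
a Yablo sequence. Moreover, for every super-consistent base, it contains
a Yablo sequence of non basic classes.
\end{theorem}

\begin{proof}
The first statement is the case of the empty base. By Propositions
\ref{cps} and \ref{base} and Theorem \ref{types}, the graph of
$\calV_\calR$ has a Yablo sequence $(a_n)$ of non basic types, with radii
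$(r_n)$.

Call the types $k_A$ {\em principal}. By the table of signatures, a walk
of length $5$ from a principal type meets a principal type again, unless
it ends in $o$. Moreover, a walk from $k_A$ to the next principal type
$k_B$ corresponds to an edge of the same sign from $A$ to $B$. Indeed, it
has three negative edges when it leads to the left of an implication,
four for a disjunction, and two in the other cases.

Concatenating negative walks from each $a_n$ to $a_{n+1}$, we get an
infinite walk. It never visits $o$. The edges from an arrow type lead to
smaller types, and those from $f_A$ lead to principal types or to $o$.
Hence the walk meets a principal type. Dropping finitely many terms, we
may assume that this happens before $a_0$.

Let $k_{A_n}$ be the first principal type on this walk at or after the
position of $a_n$. It comes at most $4$ steps after $a_n$, so it reaches
$a_{n+4}$, say in $d_n$ steps. As $X$ is closed, $A_n$ is not basic. For
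$m \geq n+5$, going through $a_{n+4}$ and $a_m$ gives walks of both signs
from $k_{A_n}$ to $k_{A_m}$, of length at most $d_n + r_{n+4} + 4$. Hence
$A_0, A_5, A_{10}, \dots$ is a Yablo sequence in the graph of $\calR$.
\qed
\end{proof}

\noindent {\em Remark.}
When all predicate symbols are in the base, the theorem says that
super-consistent systems normalize, which is the theorem of \cite{Dowek}.
With a smaller base, it allows us to extend arithmetic or simple type
theory with new predicates, and to check only the graph of the new
formulae. By Proposition \ref{rays}, a confluent system normalizes as
soon as its graph has no liar and no ray containing infinitely many
vertices that dominate it.

\section{Consequences and examples}

\subsection{Quantifier free systems}

Mendler's criterion extends to all confluent quantifier free systems,
terminating or not, and with arbitrary rules on terms. Proofs may still
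use quantifiers.

\begin{proposition}\label{qf}
For a confluent system whose rules contain no quantifier, the following
are equivalent: the system normalizes, its graph has no Yablo sequence,
its graph has no liar.
\end{proposition}

\begin{proof}
A class reachable from an atomic formula contains a quantifier free
formula, so it has at most two successors. In a Yablo sequence, some
$A_n$ is such a class, and $D(A_n,r_n)$ is finite. So two later terms are
equal, and they are liars. By Theorem \ref{main}, it remains to show that
a liar gives a proof that does not strongly normalize. We adapt the
construction of \cite{Mendler}.

We work in the context $\kappa : \bot$, where $d = \delta_\bot(\kappa)$
proves every formula. Let $B^+ = B$ and $B^- = \neg B$. Consider an edge
of sign $s$ from $A$ to $B$, where $A$ is not quantified. From a proof
$u$ of $B^s$ we build a proof $\pin(u)$ of $A$, and from a proof $v$ of
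$B^{-s}$ a proof $\pout(v)$ of $\neg A$.
$$\begin{array}{l@{\qquad}l@{\qquad}l}
A & \pin(u) & \pout(v)\\
\hline
B \Rightarrow C & \lambda \alpha\,\delta_\bot(u\,\alpha) &
  \lambda \gamma\,(d\,(\gamma\,v))\\
C \Rightarrow B & \lambda \alpha\,u & \lambda \gamma\,(v\,(\gamma\,d))\\
B \wedge C & \langle u,d \rangle & \lambda \gamma\,(v\,\mathit{fst}(\gamma))\\
B \vee C & i(u) & \lambda \gamma\,\delta(\gamma,\alpha\,(v\,\alpha),\beta\,\kappa)
\end{array}$$
The two remaining cases are symmetric. The proof $\pout(v)\,\pin(u)$
reduces to a term containing $(v\,u)$ if $s$ is positive, and $(u\,v)$ if
$s$ is negative. These constructions extend to walks, with the same
property. If $\pin'$ and $\pout'$ are those of the rest of the walk, we
take $\pin \circ \pin'$ and $\pout \circ \pout'$ when the first edge is
positive, and $\pin \circ \pout'$ and $\pout \circ \pin'$ when it is
negative.

A negative walk from $A$ to $A$ meets the class of an atomic formula, as
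it can be repeated forever, so it has no quantified vertex. Let
$\omega = \lambda \alpha\,(\pout(\alpha)\,\alpha)$, a proof of $\neg A$.
Then $\omega\,\pin(\omega)$ reduces to
$\pout(\pin(\omega))\,\pin(\omega)$, and then to a term containing
$\omega\,\pin(\omega)$. \qed
\end{proof}

\subsection{Comparison with super-consistency}

If we drop the bound on the length of the walks, we obtain the analogue
of Sato's {\em order-consistency} of logic programs \cite{Sato}, and his
argument gives super-consistency.

\begin{proposition}\label{unbounded}
If the graph of a confluent system has no infinite sequence
$A_0 \succ A_1 \succ \dots$, then the system is super-consistent.
\end{proposition}

\begin{proof}
Given an algebra $\calB$, consider on this graph the equations
$v(A \Rightarrow B) = v(A)~\tilde{\Rightarrow}~v(B)$,
$v(\fa x\,A) = \tilde{\fa}\{v((t/x)A)~|~t \mbox{ a term}\}$, and so on,
with $v(A) = \tilde{\top}$ for the classes containing only atomic
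formulae. By Zorn's lemma, there is a maximal solution defined on a
closed set $Y$. If some class is not in $Y$, the hypothesis gives
$A \notin Y$ such that $A \succ B$ holds for no $B \notin Y$. Proposition
\ref{signing} extends the solution to all the classes reachable from $A$,
against maximality. So the solution $v$ is total.

Take as domain the terms modulo $\equiv$, and interpret $P$ on
$t_1, \dots, t_n$ by $v(P(t_1, \dots, t_n))$. By induction on $A$, we
have $\llbracket A \rrbracket_\phi = v(\phi A)$. So this structure is a
model. \qed
\end{proof}

\begin{example}
This hypothesis holds if the classes have ordinal ranks that never
increase along edges and decrease along negative ones. It holds for
confluent terminating quantifier free systems, whose graphs have no
infinite walk.

It also holds for confluent systems where all atomic formulae occur
positively in right-hand sides. Indeed, a walk of sign $s$ from an atomic
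formula ends in the class of a formula whose atoms all have sign $s$, and
rewriting preserves this property. By confluence, a class reached with
both signs contains a formula without atoms, so no infinite walk starts
from it.
\end{example}

The bound on the length of the walks is what takes Theorem \ref{main}
beyond super-consistency.

\begin{example}
Consider the rule $P(x) \lra (P(f(x)) \Rightarrow P(f(x)))$. In a reduct
of $P(t)$, the atoms at depth $n$ are $P(f^n(t))$. So distinct atoms are
not congruent, the graph has no cycle, and the system normalizes by
Proposition \ref{qf}.

It is not super-consistent. Take $\calB = [0,1]$ with its lattice
operations, and let $a~\tilde{\Rightarrow}~b$ be $1$ if $a = 0$ and $b/2$
otherwise. In a model, the values $v_n$ of $P(f^n(x))$ would satisfy
$v_n = v_{n+1}~\tilde{\Rightarrow}~v_{n+1}$. None of them could be $0$,
so $v_n = 2^n v_0$ would be unbounded.
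\end{example}

\subsection{Limits of the theorem}

The converse of the first statement of Theorem \ref{main} fails in
general. In simple type theory, which normalizes, the formula
$\fa p\,\neg\varepsilon(p)$ is a liar, as $p$ can be instantiated by a
term expressing this very formula. The next two examples show that the
conclusion cannot be strengthened to the existence of a liar, nor to that
of a sequence with constant radius. In both, the rules are left-linear,
the rules on terms are confluent, and the rules on formulae overlap with
no other rule. So the systems are confluent. Recall that a system that
proves $\bot$ without hypotheses does not normalize.

\begin{example}
Consider the rules
$$(x \cdot y) \cdot z \lra x \cdot (y \cdot z) \qquad\qquad
Y(x) \lra \fa y\,\neg Y(x \cdot y).$$
From $Y(x)$ we get both $Y(x \cdot x)$ and $\neg Y(x \cdot x)$. So we can
prove $\fa x\,\neg Y(x)$, hence $Y(x)$, hence $\bot$. There is no liar,
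as the argument of $Y$ gets longer along every walk. The formulae
$Y(x^{2n+1})$ form a Yablo sequence with radius $4$.
\end{example}

\begin{proposition}\label{radii}
There is a finite confluent system that does not normalize and has no
Yablo sequence with constant radius.
\end{proposition}

\begin{proof}
Take the rules $0 + y \lra y$, $x + 0 \lra x$, $Sx + y \lra S(x+y)$,
$x + Sy \lra S(x+y)$, and
$$F(Sj,n) \lra \top \wedge F(j,Sn) \qquad\qquad
F(0,n) \lra M(n) \wedge N(n)$$
with the abbreviations
$$N(n) = \fa y\,\neg F(n,Sy) \qquad G(j,n) = F(Sj,n) \wedge N(j+n)$$
$$M(n) = \fa j\,\neg G(j,n).$$
As $F(Sj,n)$ and $F(j,Sn)$ are equivalent, $N(n)$ implies $N(Sn)$ and
$M(n)$ implies $M(Sn)$. So $F(0,n)$ implies $F(0,Sn)$, hence $F(S0,n)$,
hence $G(0,n)$, which contradicts $M(n)$. This proves
$\fa n\,\neg F(0,n)$, and in particular $N(0)$. We also have $M(0)$,
because $G(j,0)$ gives both $F(j,S0)$ and $N(j)$. Thus we get $F(0,0)$,
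and $\bot$.

Assume there is a Yablo sequence $(A_n)$ with constant radius $r$.
Substituting $0$ for all free variables preserves walks. So, dropping
finitely many terms, we may assume that the sequence and its walks lie in
the part of the graph reached from closed atoms by closed instances.
Besides $\top$ and $\bot$, its vertices are among $F(j,n)$, $G(j,n)$,
their negations, $M(n)$ and $N(n)$, for numerals $j$ and $n$. These are
pairwise non congruent, as one sees by unfolding them and comparing the
numbers of leading conjuncts $\top$ and the irreducible atoms. Give the
first four the level $j+n$ and the last two the level $n$. Each level is
finite, edges do not lower the level, and every walk from an $M$ or an
$N$ to an $F$ raises it. So there is no cycle, and the level of $A_n$
tends to infinity.

Only the quantified vertices, that is, the $M$ and the $N$, have
infinitely many successors. Hence, for each $n$, there is a quantified
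vertex $Q_n$ within $r$ steps of $A_n$ that reaches infinitely many $A_m$
within $r$ steps. The level of $Q_n$ tends to infinity, and $Q_n$ reaches
infinitely many distinct $Q_m$ within $2r$ steps.

Let $k > 2r$. From $N(k)$, the next quantified vertex is more than $k$
steps away. Hence $Q_n$ is an $M$ for all large $n$. But a walk of length
at most $2r$ from $M(k)$ to another $M$ cannot go through an $N$, and can
use $G(j,k')$ only for $j < 2r$. So it has finitely many possible ends, a
contradiction. \qed
\end{proof}

\section{Recursive definitions}

\subsection{Definition}

We now turn to classical predicate logic. Let $\calS$ be a theory in a
language $\calL$. A {\em recursive definition} is a finite set of axioms
$$\fa x\,(P_i(x) \Leftrightarrow \Phi_i(x)) \qquad (1 \leq i \leq l)$$
where $x$ is a tuple of variables, the $P_i$ are new predicate symbols of
the same arity, and the $\Phi_i$ are arbitrary formulae of the extended
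language. In a model of $\calS$, we call the tuples {\em points}. An
interpretation of the new symbols is a valuation $v$ from points to
$\{0,1\}^l$. We write $F_a(v)$ for the list of the truth values of the
formulae $\Phi_i(a)$.

\begin{definition}[Dependency graph]
A {\em dependency graph} for a recursive definition is a pair of formulae
$E^+(x,y)$, $E^-(x,y)$ of $\calL$ such that, in every model of $\calS$,
the functions $F_a$ form a system of equations on the signed graph
defined by these formulae.
\end{definition}

Notice that, for each $r$, the relation $\succ_r$ is defined by a formula
of $\calL$.

\subsection{Conservativity}

We follow the plan of Section 3, with elementary extensions in place of
normal forms. The use of an elementary chain is that of Enayat and Visser
\cite{EnayatVisser}.

\begin{definition}[Solvable]
Let $\calM$ be a model of $\calS$ and $U(x)$ be a formula of $\calL$ with
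parameters in $\calM$. A {\em problem in $U$} is an expansion $\calN$, to
any language, of an elementary extension of $\calM$, with symbols for a
set $Y$ of points satisfying $U$ and for a valuation $u$. A {\em
solution} is an elementary extension of $\calN$ together with a valuation
that, in this extension, agrees with $u$ outside $Y$ and solves every
point of $Y$. The formula $U$ is {\em solvable over $\calM$} if every
problem in $U$ has a solution.
\end{definition}

\begin{proposition}\label{local}
If $U$ is not solvable over $\calM$, there are an elementary extension
$\calM'$ of $\calM$, a point $a$ of $\calM'$ satisfying $U$, and a number
$r$, such that $U(x) \wedge a \succ_r x$ is not solvable over $\calM'$.
\end{proposition}

\begin{proof}
Assume that all these formulae are solvable, and consider a problem
$\calN$, $Y$, $u$ in $U$. A {\em stage} is an expansion of an elementary
extension of $\calN$, with symbols for a set $Z \subseteq Y$ and a
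valuation $v$, such that
\begin{itemize}
\item every successor of a point of $Z$ is in $Z$ or outside $Y$,
\item $v$ agrees with $u$ outside $Y$ and solves every point of $Z$.
\end{itemize}
These conditions are first-order. Taking $Z = \varnothing$ and $v = u$
gives a stage.

Consider a stage and a point $a$ of $Y$. We show that some elementary
extension of this stage carries a new stage $Z'$, $v'$ such that
$Z \cup \{a\} \subseteq Z'$ and $v' = v$ on $Z$.

Let $Y_r = (Y \setminus Z) \cap D(a,r)$. By assumption, the problem
formed with the present structure, $Y_r$ and $v$ has a solution, for each
$r$. The sets $Y_r$ are definable and increase with $r$. So, by
compactness, there are an elementary extension of the stage and a
valuation $v_1$ that agrees with $v$ outside $Y \setminus Z$ and solves
the points of all the $Y_r$.

In this extension, let $C$ be the set of points reachable from $a$ by a
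finite walk, and $D = \{b~|~a \succ b\}$. Both sets are closed. Let
$W = (Y \setminus Z) \cap (C \setminus D)$. By Proposition \ref{signing},
we modify $v_1$ on $W$ to get a valuation $v'$ that solves $W$. No point
of $Z$ or of $D$ has a successor in $W$. So $v'$ still solves $Z$ and all
the $Y_r$. We take $Z' = Z \cup (Y \cap C)$.

We iterate this construction transfinitely, with new symbols $Z_\xi$ and
$v_\xi$ at each step. For $\eta < \xi$, we have $Z_\eta \subseteq Z_\xi$
and $v_\xi = v_\eta$ on $Z_\eta$, and these facts persist in elementary
extensions. At a limit, we take the union of the chain of structures. We
let $Z$ be the union of the $Z_\xi$, and $v$ be $v_\xi$ on $Z_\xi$ and
$u$ elsewhere. This is a stage, because $v$ agrees with $v_\xi$ on
$Z_\xi$ and on the successors of its points.

We first treat all the points of $Y$ in $\calN$, then all those of the
structure obtained, and so on, $\omega$ times. In the final stage,
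$Z = Y$. Hence the problem has a solution, and $U$ is solvable. \qed
\end{proof}

\begin{theorem}[Conservativity]\label{cons}
If a recursive definition is not conservative over $\calS$, then each of
its dependency graphs has a Yablo sequence in some model of $\calS$.
\end{theorem}

\begin{proof}
Some model $\calM_0$ of $\calS$ refutes a sentence of $\calL$ that
follows from $\calS$ and the definition. No elementary extension of
$\calM_0$ has a valuation solving all points. Thus $U_0 = \top$ is not
solvable over $\calM_0$. By Proposition \ref{local}, we build an
elementary chain $(\calM_n)$, points $a_n$ of $\calM_{n+1}$ satisfying
$U_n$, and numbers $r_n$, such that
$U_{n+1}(x) = U_n(x) \wedge a_n \succ_{r_n} x$ is not solvable over
$\calM_{n+1}$. In the union of the chain, $(a_n)$ is a Yablo sequence.
\qed
\end{proof}

\subsection{Examples}

\begin{example}
Tarski's clauses for the truth of arithmetical sentences form a recursive
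definition over Peano arithmetic. A sentence depends on its immediate
subsentences, or on its numerical instances if it is quantified. In a non
standard model, this graph is not well-founded. But the sentences within
$r$ steps of a given one are instances of finitely many subformulae, so
their numbers of logical symbols take finitely many values. This number
decreases along edges. Hence there is no Yablo sequence, and we recover
the conservativity of compositional truth \cite{KKL,EnayatVisser,Leigh}.
\end{example}

\begin{example}
A {\em kernel} of a directed graph $E$ is a solution of
$P(x) \Leftrightarrow \fa y\,(E(x,y) \Rightarrow \neg P(y))$. Take all
edges negative, and for $\calS$ the elementary diagram of the graph.
Assume that no elementary extension of the graph has an odd cycle or a
ray containing infinitely many vertices that dominate it. By Theorem
\ref{cons} and Proposition \ref{rays}, one of these extensions has a
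kernel. This is a first-order form of the conjecture of \cite{Walicki}.
\end{example}

For sequences with constant radius, Theorem \ref{cons} has a converse.

\begin{proposition}
Assume that a signed graph, definable in a structure $\calM$, has a Yablo
sequence with constant radius. Then $\calM$ has an expansion whose theory
is inconsistent with some recursive definition that has this dependency
graph.
\end{proposition}

\begin{proof}
Choose negative walks $w_{nm}$ of bounded length from $a_n$ to $a_m$, for
$n < m$. If there is a liar, we take instead a constant sequence and
always the same walk. By Ramsey's theorem, we may assume that all these
walks have the same sequence of signs $s_1, \dots, s_l$. Expand $\calM$
with the relations $E_i$ formed with the $i$-th edges of these walks. Let
$L_i$ be $P_i$ if the product $s_1 \cdots s_i$ is positive and $\neg P_i$
otherwise, where $P_l$ is another name for $P_0$. The axioms
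$$L_{i-1}(x) \Leftrightarrow \fa y\,(E_i(x,y) \Rightarrow L_i(y))
\qquad (1 \leq i \leq l)$$
amount to a recursive definition where $P_{i-1}$ depends on $P_i$ with
the sign $s_i$, along $E_i$. They imply
$P_0(x) \Leftrightarrow \fa y\,(E(x,y) \Rightarrow \neg P_0(y))$, where
$E$ is the composition of the $E_i$.

If there is a liar, $E$ is a single loop. Otherwise
$E = \{(a_n,a_m)~|~n < m\}$, as any other pair would give a liar. In both
cases, the theory of the expansion states that $E$ is non empty and
transitive, and that every point of its range has a successor. If $P_0$
held at a point with a successor $y$, it would both fail at $y$ and, by
transitivity, hold at $y$. So $P_0$ fails on the domain of $E$, which
contains its range. Hence it holds on this domain, a contradiction. \qed
\end{proof}

\section{Conclusion}

A confluent rewrite system can fail to normalize only if its graph
contains a Yablo sequence, and such a sequence can be found outside any
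super-consistent base. A recursive definition can fail to be conservative
only if its dependency graphs contain one, in some model. Normalization
proofs can thus be divided in two. Truth values algebras take care of the
impredicative base, and the remaining rules need only an inspection of
their graph, in which no proof-term appears.

For quantifier free rules the condition is exact. With quantifiers,
Proposition \ref{radii} shows that sequences with unbounded radii must be
taken into account, and we do not know which of them can actually be
exploited by a proof. We also do not know whether Theorem \ref{main}
extends to dependent types, where the terms that instantiate quantifiers
contain proofs themselves.

\end{document}
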